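# First-Order Convex Fitting in Subquadratic Time for Arbitrary Real Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*First-order convex fitting* (FCF) asks for a convex function that has prescribed subgradients $p_1,\dots,p_T$ at prescribed points $x_1,\dots,x_T\in\mathbb R^d$. Dawkins, Han, and Xu showed that such a function exists exactly when the data are *permutation stable*, and constructed it from a linear system with $\Theta(T^2)$ constraints. Recent shortest-path algorithms solve that system in $T^{2+o(1)}$ time.

We show that most of the constraints never have to be examined. For every fixed $d$ and arbitrary real data, a Las Vegas algorithm returns either an exact fit or a permutation that violates stability. Its expected time is $T\,\mathrm{polylog}\,T$ in the plane, and $O(T^{2-2/(\lceil d/2\rceil+1)+\delta})$ for $d\ge3$ and any $\delta>0$. Neither bound depends on the magnitude or precision of the data. For $d=4$, a polynomial improvement would break the $n^{4/3}$ barrier for Hopcroft's problem.

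## 1 Introduction

Suppose that a seller of $d$ divisible goods posts prices $p_1,\dots,p_T$ and sees a buyer choose the bundles $x_1,\dots,x_T$. A concave valuation explains these choices under quasi-linear utility exactly when each $p_i$ is a supergradient at $x_i$. Up to a sign, recovering the valuation is therefore an instance of FCF.

The main theorem of Dawkins, Han, and Xu (2022) says that a fit exists if and only if no permutation of the bundles increases $\sum_i p_i\cdot x_i$, and that it can then be built in polynomial time. Their construction has one constraint for each ordered pair of observations. The input, however, has only $2dT$ numbers, and a long purchase history may involve only a few goods.

*Can an exact fit be constructed in much less time than it takes to list its constraints?*

### 1.1 Our Results and Techniques

The answer is yes in every fixed dimension (Theorem 1). The table compares our bounds with the best earlier ones that we know for real data. The notation $\tilde O$ hides powers of $\log T$.

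| Dimension | Earlier | This paper |
|---|---|---|
| $d=2$ | $\tilde O(T^2)$ | $\tilde O(T)$ |
| $d=3,4$ | $T^{2+o(1)}$ | $O(T^{4/3+\delta})$ |
| fixed $d\ge5$ | $T^{2+o(1)}$ | $O(T^{2-2/(\lceil d/2\rceil+1)+\delta})$ |

FCF is a shortest-path problem on a complete digraph with negative weights. We reduce it to $\tilde O(T)$ operations on a dynamic closest-pair structure. The main obstacle is that real data can involve many different scales, so repeated halving of the error need not terminate.

Our remedy is to give each observation its own scale, determined by round trips to a random sample. We compute an approximate fit that is accurate at all these scales at once. After postponing a few observations, we can then split the rest into groups whose *exact* fits combine by vertical shifts.

We also give two reductions that limit further progress (Theorem 3).

### 1.2 Related Work

Permutation stability is the finite form of the cyclical monotonicity of Rockafellar (1966). Its economic role appears in Rochet (1987) and Brown and Calsamiglia (2007). Lambert et al. (2004) treat the finite construction through shortest paths, which gives $O(T^3)$ time.

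For real weights, Fineman (2024) was the first to improve on Bellman–Ford. Li, Li, and Zhang (2026) and Khanna and Song (2026) reached $T^{2+o(1)}$, and Hair et al. (2026) reached $m^{1+o(1)}$ for $m$ edges. These algorithms read every edge, and here $m=T(T-1)$.

Stability can also be tested by geometric matching. The approach of Vaidya (1989), with modern data structures, takes $\tilde O(T^2)$ time in the plane. For planar *integer* data bounded by $W$, the scaling method of Sharathkumar and Agarwal (2012) takes $\tilde O(T^{3/2}\log W)$ time. Running Dijkstra's algorithm through closest pairs is standard in this literature. Karczmarz (2024) uses such structures to detect negative cycles in integer-weighted dense distance graphs.

We borrow several other ideas.

- Lemma 4 adapts the scaling step of Bernstein, Nanongkai, and Wulff-Nilsen (2022) to implicit graphs. It uses the progress measure of Bringmann, Cassis, and Fischer (2023) and the padded balls of Li (2025).
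- Hop-limited distances are computed as in Dinitz and Itzhak (2017). Fineman (2024) computes them from random samples.
- Our postponed sets are modeled on the separator hierarchy that Bernstein, Probst, and Wulff-Nilsen (2019) use for decremental strong connectivity.

The main new steps are Lemmas 3 and 5.

## 2 The Problem and Its Constraint Graph

We work on a real RAM with random choices and no rounding operation. We assume $T\ge2$.

**Problem (FCF).** *Given $\{x_i\}_{i\in[T]}$ and $\{p_i\}_{i\in[T]}$ in $\mathbb R^d$, find a convex $f$ with $p_i\in\partial f(x_i)$ for all $i$.*

**Definition 1 (Permutation Stability).** *The data are permutation stable if $\sum_i p_i\cdot x_i\ge\sum_i p_i\cdot x_{\sigma(i)}$ for every permutation $\sigma$ of $[T]$. They are strictly so if equality holds only for the identity.*

Give the complete digraph on $[T]$ the weights
$$w(i,j)=p_i\cdot(x_i-x_j).\tag{1}$$
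Paths and cycles are simple, walks need not be, and $|P|$ counts edges. Call $U\subseteq[T]$ *stable* if it contains no negative cycle. Since permutations decompose into cycles, Definition 1 says that $[T]$ is stable. A negative cycle is itself a violating permutation.

A *potential* is a real function $\varphi$ on vertices. Put $w_\varphi(u,v)=w(u,v)+\varphi(u)-\varphi(v)$. We call $\varphi$ *$\varepsilon$-feasible on $U$* if $w_\varphi\ge-\varepsilon$ on $U\times U$, and *feasible* if this holds with $\varepsilon=0$. Potentials preserve the weights of closed walks, so a set with a feasible potential is stable.

If $f$ is a fit, then $i\mapsto-f(x_i)$ is feasible by the subgradient inequality. Conversely, let $\varphi$ be feasible on $[T]$ and set
$$f(x)=\max_{i\in[T]}\,\{p_i\cdot(x-x_i)-\varphi(i)\}.\tag{2}$$
At $x_j$, the $j$th term exceeds the $i$th by $w_\varphi(i,j)\ge0$. Hence $f$ is a fit.

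### 2.1 Accessing the Graph

**Definition 2 (Pair Structure).** *A pair structure stores vertex sets $A,B$ with real labels $\alpha_u$ for $u\in A$ and $\beta_v$ for $v\in B$. An operation inserts or deletes a labeled vertex, or reports a pair in $A\times B$ minimizing $\alpha_u+w(u,v)+\beta_v$.*

A *step* is one such operation or $O(\log T)$ ordinary operations. Once $A$ is loaded, taking $B=\{v\}$ gives $\min_{u\in A}\{\alpha_u+w(u,v)\}$ in $O(1)$ steps. Exchanging the roles of $A$ and $B$ handles the reversed graph.

**Proposition 1.** *For the weights (1), a step takes amortized time $O(\log^6T)$ if $d\le2$, and $O(T^{1-2/(\lceil d/2\rceil+1)+\delta})$ for fixed $d\ge3$ and $\delta>0$.*

*Proof.* Consider maintaining $n$ affine functions on $\mathbb R^d$ under insertions and deletions, with queries for the lowest function at a given point. We use three published results.

- For $d\le2$, each operation takes $O(\log^4n)$ amortized time (Chan 2020, Theorem 4.2 of the arXiv version).
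- For $d\ge3$, $k=\lceil d/2\rceil$ and $n\le m\le n^k$, queries take $O(n^{1+\delta}/m^{1/k})$ time and updates take $O(m^{1+\delta}/n)$ amortized time. This is dynamic ray shooting in a convex polyhedron in $\mathbb R^{d+1}$ (Agarwal and Matoušek 1995). We take $m=n^{2k/(k+1)}$.
- Suppose a function of two arguments can be minimized over a dynamic set in either argument, with the other fixed, in time $t(n)$ per operation. For bounds $t$ such as those above, its minimum over the product of two dynamic sets can be maintained in $O(t(n)\log^2n)$ amortized time (Eppstein 1995).

Our objective is $(\alpha_u+p_u\cdot x_u)-p_u\cdot x_v+\beta_v$. Minimizing over $u$ is a lowest-function query at $x_v$, and minimizing over $v$ is one at $p_u$. Degeneracies inside the structures are resolved by the usual symbolic perturbation, which returns a true minimizer. ∎

### 2.2 Two Basic Tools

For stable $U$, $\varepsilon\ge0$ and labels $a:U\to\mathbb R\cup\{\infty\}$, the *$\varepsilon$-closure of $a$ on $U$* is
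$$\bar a(v)=\min\{a(u)+w(P)+\varepsilon|P| : u\in U,\ P\text{ a path in }U\text{ from }u\text{ to }v\}.$$
The path may be trivial. By stability, allowing walks does not change the minimum.

**Lemma 1.** *Suppose $a\not\equiv\infty$.*

1. *$\bar a$ is the largest $\varepsilon$-feasible potential on $U$ that is at most $a$.*
2. *If $a$ is a $\gamma$-feasible potential, then $a-(|U|-1)\gamma\le\bar a\le a$.*
3. *Given any $\varepsilon$-feasible $\varphi$ on $U$, we can compute $\bar a$, with parent pointers for minimizing paths, in $O(|U|)$ steps.*

*Proof.* Appending an edge to a walk shows that $\bar a$ is $\varepsilon$-feasible. Any $\varepsilon$-feasible $g\le a$ satisfies $g(v)\le a(u)+w(P)+\varepsilon|P|$, which proves part 1. Part 2 follows from $a(u)+w(P)=a(v)+w_a(P)$.

For part 3, run Dijkstra's algorithm with the nonnegative lengths $w_\varphi+\varepsilon$. Keep settled vertices in $A$ with labels $\bar a(u)+\varepsilon$, and unsettled vertices in $B$ with labels $-\varphi(v)$. To find the next vertex, compare the reported minimum with the least initial key $a(v)-\varphi(v)$ of an unsettled vertex. Each vertex costs $O(1)$ steps. ∎

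**Lemma 2.** *Let $U,N\subseteq[T]$ with $N\ne\emptyset$, and let $\rho:U\times N\to\mathbb R$. Draw an odd number $q$ of independent uniform samples from $N$. Let $\lambda_v$ be the median of $\rho(v,s)$ over the samples $s$.*

1. *For all $u,v\in U$, some sample $s$ has $\rho(u,s)\le\lambda_u$ and $\rho(v,s)\le\lambda_v$.*
2. *With probability at least $1-Te^{-q/18}$, the following holds for all $v\in U$. If the intersection of two subsets of $N$ lies in $\{s:\rho(v,s)<\lambda_v\}$, then one of them has at most $5|N|/6$ elements.*

*Proof.* Part 1 holds because two majorities intersect. For part 2, let $t$ be the least number such that $\rho(v,s)\le t$ for at least $2|N|/3$ elements $s$. By Hoeffding's inequality, $\lambda_v\le t$ except with probability $e^{-q/18}$. In that case fewer than $2|N|/3$ elements have $\rho(v,s)<\lambda_v$, so the two sizes sum to at most $5|N|/3$. Take a union bound over $v$. ∎

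We use $q=\Theta(\log T)$ with a large constant, and call a sample *good* if the conclusion of part 2 holds. Lemmas 3–5 assume that all samples drawn are good. Section 3.1 removes this assumption.

Finally, fix $L=\lceil5\log_2T\rceil+1$ and $\eta=1/(2L)$. Let $h=O(\log^2T)$ be the least integer with $(1+\eta)^{h-1}>T$.

## 3 A Subquadratic Construction for FCF

**Theorem 1.** *Fix $d\ge1$ and $\delta>0$. There is a Las Vegas algorithm that, given any $\{x_i\}_{i\in[T]}$ and $\{p_i\}_{i\in[T]}$ in $\mathbb R^d$, returns*

- *a convex $f$ of the form (2) with $p_i\in\partial f(x_i)$ for all $i$, if the data are permutation stable;*
- *a violating permutation, otherwise.*

*Its expected running time is $O(T\log^{13}T)$ for $d\le2$, and $O(T^{2-2/(\lceil d/2\rceil+1)+\delta})$ for $d\ge3$.*

Three comments are in order. First, the theorem contains the characterization of Dawkins, Han, and Xu, and it speeds up both their construction and their stability test. We have not optimized the logarithmic factors.

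Second, the same bounds hold for strict FCF and for the pointwise smallest normalized fit (Appendix B).

Third, geometry enters only through Proposition 1. Theorem 1 follows from that proposition, formula (2) and the next statement.

**Theorem 2.** *Let $w$ be any real weights on $[T]\times[T]$ with zero diagonal. A feasible potential or a negative cycle can be found in $O(T\log^7T)$ expected steps.*

### 3.1 Proof of Theorem 2

We enlarge a set on which an exact solution is known. The following lemma, proved in Section 3.3, absorbs at least half of the remaining vertices. The algorithm chooses which ones.

**Lemma 3.** *Let $U=F\sqcup N$ be stable, and let a feasible potential on $F$ be given. In $O(|U|\log^5T)$ steps we can find $D\subseteq N$ with $|D|\le|N|/2$ and a feasible potential on $U\setminus D$.*

To *test* a set $U$, start with $F=\emptyset$ and $N=U$. Apply Lemma 3 and replace $(F,N)$ by $(U\setminus D,D)$ until $N$ is empty. Then check $\min_{U\times U}w_\varphi\ge0$ for the resulting $\varphi$, using a pair structure.

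For stable $U$ and good samples, this takes $O(T\log^6T)$ steps. Declare failure if the run exceeds that budget, cannot continue, or fails the check. An unstable set always fails. By a union bound over the samples, a stable set fails with probability at most $T^{-2}$.

Test $[T]$, and return the potential if it passes. Otherwise use binary search to find $k$ such that $[k-1]$ has a verified feasible potential and $[k]$ has failed. The search starts from $[1]$, on which every potential is feasible.

Compute the $0$-closure $\bar a$ of $a(v)=w(k,v)$ on $[k-1]$. The least weight of a cycle through $k$ in $[k]$ is $\min_{v<k}\{\bar a(v)+w(v,k)\}$. If it is negative, return the cycle. Otherwise restart.

Every output is correct. An attempt makes at most $1+\lceil\log_2T\rceil\le T$ tests, so with probability at least $1/2$ no stable set fails. In that event, either $[T]$ passes or $[k]$ contains a negative cycle, which must use $k$. The expected number of attempts is therefore at most two. ∎

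### 3.2 Approximate Fitting at All Scales

We first need a routine that halves a uniform error. It is proved in Appendix A.

**Lemma 4.** *Let $U$ be stable and $\varepsilon>0$. From a $2\varepsilon$-feasible potential on $U$ we can compute an $\varepsilon$-feasible one in $O(|U|\log^3T)$ steps.*

The next lemma reduces nonuniform errors simultaneously. Its cost does not depend on the ratios between them.

**Lemma 5.** *Suppose we are given $a:U\to\mathbb R$ and numbers $\lambda_v\ge0$, and that some unknown feasible potential $g$ on $U$ satisfies $g(v)\le a(v)\le g(v)+2\lambda_v$ for all $v$. In $O(|U|\log^4T)$ steps we can compute $\psi$ with*
$$w_\psi(u,v)\ge-\frac{\max(\lambda_u,\lambda_v)}{2T^2}\qquad\text{for all }u,v\in U.\tag{3}$$

*Proof.* Put $\psi_0(v)=\min_{u\in U}\{a(u)+w(u,v)\}$, so that $g\le\psi_0\le a$. Every $\psi$ with $g\le\psi\le\psi_0$ satisfies
$$\psi(v)\le g(v)+2\lambda_v\le\psi(u)+w(u,v)+2\lambda_v,$$
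$$\psi(v)\le a(u)+w(u,v)\le\psi(u)+w(u,v)+2\lambda_u.$$
Hence
$$w_\psi(u,v)\ge-2\min(\lambda_u,\lambda_v).\tag{4}$$
So only edges between comparable scales need further work.

Let $Q=4T^3$. Partition the vertices with $\lambda_v>0$ into classes $C_1,\dots,C_r$ as follows. Let $\Lambda_t$ be the largest $\lambda_v$ outside the earlier classes, and let $C_t$ consist of the remaining vertices with $\lambda_v>\Lambda_t/Q$. Put
$$C_{r+1}=\emptyset,\qquad W_t=C_t\cup C_{t+1},\qquad\varepsilon_t=\Lambda_t/Q^2.$$
Every vertex outside $C_1\cup\dots\cup C_{t+1}$ has $\lambda_v\le\varepsilon_t$.

Start with $\psi=\psi_0$. In round $t=1,\dots,r$, replace $\psi|_{W_t}$ by its $\varepsilon_t$-closure on $W_t$. By Lemma 1(1), this preserves $g\le\psi\le\psi_0$, and hence (4).

To compute the closure, note that $\psi$ is $2\Lambda_t$-feasible on $W_t$ by (4). Thus $O(\log T)$ uses of Lemma 4 give an auxiliary $\varepsilon_t$-feasible potential on $W_t$, and Lemma 1(3) applies. Each vertex lies in at most two sets $W_t$, which gives the stated cost.

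After round $t$, $\psi$ is $\varepsilon_t$-feasible on $W_t$. Only round $t+1$, if there is one, changes $\psi$ on $W_t$ again. When that round begins, $\psi$ is $2\varepsilon_t$-feasible on $W_{t+1}$: edges inside $C_{t+1}$ have just been treated, and edges touching $C_{t+2}$ obey (4). By Lemma 1(2), the round lowers each value by at most $2(T-1)\varepsilon_t$. The final $\psi$ is therefore $2T\varepsilon_t$-feasible on $W_t$.

Consider an edge whose endpoint of larger scale $\lambda$ lies in $C_t$. Its reduced weight is at least $-2T\varepsilon_t$. This follows from the last paragraph if both endpoints lie in $W_t$, and from (4) otherwise. Since $2T\varepsilon_t<2T\lambda/Q=\lambda/(2T^2)$, inequality (3) holds. If both scales are zero, (3) is (4). ∎

### 3.3 Proof of Lemma 3

The procedure is recursive and is summarized in Algorithm 1. The set $D$ consists of all vertices postponed in any call.

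```
Algorithm 1: Extend(F, N)
  If N is empty, return the given potential on F.
  1. Compute scales λ and a potential ψ satisfying (3).
  2. In decreasing order of scale, cut F ∪ N into pieces,
     postponing a few vertices of N.
  3. Call Extend(X ∩ F, X ∩ N) on each piece X of positive scale.
  4. Shift the exact potentials of the pieces and combine them.
```

**Part 1: scales.** Let $\mathrm{dist}_j(u,v)$ be the least weight of a walk in $U$ from $u$ to $v$ with at most $j$ visits to $N$. Visits are counted with multiplicity and include the endpoints.

For a source $s$, let $e(s)=0$ and $e=\infty$ elsewhere. The functions $a_j=\mathrm{dist}_j(s,\cdot)$ obey the following recurrence.

- On $N$, $a_0=\infty$, and $a_j(v)=\min\{e(v),\min_{u\in U}(a_{j-1}(u)+w(u,v))\}$ for $j\ge1$.
- On $F$, $a_j$ is the $0$-closure of $v\mapsto\min\{e(v),\min_{u\in N}(a_j(u)+w(u,v))\}$.

The second rule splits a walk at its last visit to $N$, if it has one. Since a feasible potential on $F$ is known, each $j$ costs $O(|U|)$ steps. Vertices with infinite labels are left out of the minimizations. Distances to $s$ are computed symmetrically.

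Apply Lemma 2 with
$$\rho(v,s)=\mathrm{dist}_h(v,s)+\mathrm{dist}_h(s,v).$$
This quantity is finite because $h\ge2$, and nonnegative by stability. We obtain all scales $\lambda_v$ in $O(|U|\log^3T)$ steps.

Let $o$ be a vertex of least scale, and compute $a(v)=\mathrm{dist}_{2h}(o,v)$. Let $g(v)$ be the unrestricted distance from $o$ to $v$ in $U$. Then $g$ is feasible and $g\le a$. Routing through the common sample of Lemma 2(1) gives
$$a(v)+\mathrm{dist}_{2h}(v,o)\le\lambda_o+\lambda_v\le2\lambda_v.$$
Stability gives $g(v)+\mathrm{dist}_{2h}(v,o)\ge0$. Subtracting, $a(v)\le g(v)+2\lambda_v$. Lemma 5 now supplies $\psi$ satisfying (3).

**Part 2: pieces.** Start with $Y=U$, and repeat the following while $Y\neq\emptyset$. Choose $v\in Y$ of largest scale and put $\varepsilon=\lambda_v/(2T^2)$. By (3), $\psi$ is $\varepsilon$-feasible on $Y$. If $\varepsilon=0$, make $Y$ the last piece. It already has the feasible potential $\psi$ and needs no recursive call.

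Otherwise call an edge inside $Y$ *short* if $w_\psi\le T\varepsilon$. Let $R_j^+$ be the set of vertices reachable from $v$ along short edges with at most $j$ visits to $N$. Define $R_j^-$ in the same way using paths to $v$.

A vertex $s\in R_h^+\cap R_h^-\cap N$ is joined to $v$ in both directions by such paths, each with at most $T-1$ edges. The potential cancels on the round trip, so
$$\rho(v,s)\le2(T-1)T\varepsilon<\lambda_v.$$
By Lemma 2(2), in one of the two directions the counts $n_j=|R_j\cap N|$ satisfy $n_h\le5|N|/6$. In that direction, some $j\in\{1,\dots,h-1\}$ has
$$n_j\le5|N|/6\qquad\text{and}\qquad n_{j+1}\le(1+\eta)n_j.\tag{5}$$
Indeed, if $n_1=0$ then no vertex of $N$ is reachable and $n_2=0$. If $n_1\ge1$ and the second inequality always failed, we would have $n_h>T$.

For a direction and an index satisfying (5), form the piece $X=R_j$ and postpone $Z=(R_{j+1}\setminus R_j)\cap N$. Delete $X\cup Z$ from $Y$. Note that $v\in X$ and $|Z|\le\eta|X\cap N|$.

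Call $X$ an *out-piece* or an *in-piece* according to the direction. If a short edge leaves an out-piece, its head cannot be in $F$, since the head would then belong to $R_j^+$. So the head is in $Z$. The other direction is symmetric, and we conclude:

> (∗) No short edge goes from an out-piece to the new $Y$, or from the new $Y$ to an in-piece.

To find the piece, search in both directions, scanning vertices in order of their least number of visits to $N$. Each search keeps the undiscovered vertices of $Y$ in a pair structure, labeled by $-\psi$ for the forward search and by $\psi$ for the backward one. A query from the vertex being scanned either finds a short edge to a new vertex or shows that none remains. Once $R_j$ has been scanned, exactly $R_j\cup(R_{j+1}\cap N)$ has been discovered, so (5) can be checked.

Alternate between the two searches and stop when either satisfies (5). Then undo their changes to the structures and delete $X\cup Z$ from both. This costs $O(|X|+|Z|+h)$ steps, so Part 2 costs $O(h|U|)$ in total.

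**Part 3: recursion.** The given potential on $F$ restricts to each $X\cap F$, so the recursive calls are valid. By (5), calls with a nonempty second argument occupy at most $L$ levels. The calls at one level act on disjoint sets and postpone at most $\eta|N|$ vertices in total. Therefore $|D|\le L\eta|N|=|N|/2$.

**Part 4: combining the pieces.** Let $X_1,\dots,X_m$ be the pieces in order of creation, with parameters $\varepsilon_1\ge\dots\ge\varepsilon_m\ge0$. Regard a last piece with $\varepsilon_m=0$ as an out-piece.

We have a feasible potential on each $X_i'=X_i\setminus D$. Use it to compute the $0$-closure $\pi_i$ of $\psi$ on $X_i'$. By Lemma 1, $\pi_i$ is feasible on $X_i'$ and
$$-(|X_i|-1)\varepsilon_i\le\pi_i-\psi\le0.$$

We define $\pi$ on $X_m',X_{m-1}',\dots,X_1'$ in turn. We maintain an interval $[\alpha,\beta]$, initially $[0,0]$, containing all *offsets* $\pi-\psi$ assigned so far.

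- For an out-piece, set $\pi=\pi_i+\alpha-\varepsilon_i$. Its offsets lie in $[\alpha-|X_i|\varepsilon_i,\ \alpha-\varepsilon_i]$. Then decrease $\alpha$ by $|X_i|\varepsilon_i$.
- For an in-piece, set $\pi=\pi_i+\beta+|X_i|\varepsilon_i$. Its offsets lie in $[\beta+\varepsilon_i,\ \beta+|X_i|\varepsilon_i]$. Then increase $\beta$ by $|X_i|\varepsilon_i$.

After piece $i$ is processed, the interval has length $\sum_{j\ge i}|X_j|\varepsilon_j\le T\varepsilon_i$.

Edges inside a piece have $w_\pi\ge0$. Consider an edge between $X_i'$ and $X_j'$ with $j>i$. There are two cases.

- It leaves an out-piece $X_i$ or enters an in-piece $X_i$. Then $w_\psi>T\varepsilon_i$ by (∗), and the two offsets differ by at most $T\varepsilon_i$.
- It has the opposite orientation. Then $w_\psi\ge-\varepsilon_i$, and the offset of its tail exceeds that of its head by at least $\varepsilon_i$.

In both cases $w_\pi\ge0$. Thus $\pi$ is feasible on $U\setminus D$.

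Each of the $O(\log T)$ recursion levels costs $O(|U|\log^4T)$ steps, which proves the lemma. ∎

## 4 Limits on Faster Fitting

*Hopcroft's problem* asks whether any of $n$ given points in the plane lies on any of $n$ given lines. The best bound we know is $O(n^{4/3})$ (Chan and Zheng 2022). Vertical lines can be handled by sorting, so we exclude them.

**Theorem 3.** *The following problems reduce to testing permutation stability, using $O(n)$ arithmetic operations.*

1. *Hopcroft's problem with rational inputs whose numerators and denominators are at most an integer $W\ge2$ in absolute value. The reduction produces $2n+1$ observations in $\mathbb R^4$ with $O(\log W)$-bit rational coordinates.*
2. *Deciding, for $n$ red and blue points in $\mathbb R^{d-1}$ and a given $r>0$, whether all red–blue distances are at least $r$. The reduction produces $n$ observations in $\mathbb R^d$.*

*Proof.* (1) We use the quadratic lift that Erickson (1995) applied to halfspace problems. For a point $v=(s,t)$ and a line $m$ with slope $a$ and intercept $b$, put
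$$x(v)=(st,\ t,\ s^2,\ s),\qquad p(m)=(2a,\ 2b,\ -a^2,\ -2ab).$$
Then
$$G(m,v):=(t-as-b)^2=t^2+b^2-p(m)\cdot x(v).$$
A pair $(m_i,v_i)$ defines the observation $(x(v_i),p(m_i))$. By telescoping, a cycle with successor map $\sigma$ has weight
$$\sum_iG(m_i,v_{\sigma(i)})-\sum_iG(m_i,v_i).$$

Let $\theta=W^{-4}$. A nonincident pair of an input line and an input point has $G\ge\theta^2$. Let $m_0$ be the line $t=(W+1)s+3(W+1)^2$, and let $v_0=(W+1,\ 4(W+1)^2+\theta)$. Then $G(m_0,v_0)=\theta^2$. Moreover, $G(m_0,v)\ge1$ for every input point $v$, and $G(m,v_0)\ge1$ for every input line $m$. Create

- the *hub* $(m_0,v_0)$;
- a *line observation* $(m,\ m\cap m_0)$ for each input line $m$;
- a *point observation* $(\overline{vv_0},\ v)$ for each input point $v$.

The intersections exist and the lines $\overline{vv_0}$ are nonvertical, since all input numbers have absolute value at most $W$. Only the hub has $G(m_i,v_i)\ne0$.

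If an input point $v$ lies on an input line $m$, the cycle from the hub to $m$'s observation, then to $v$'s, and back has weight $-\theta^2$.

Suppose there is no incidence. Cycles avoiding the hub are nonnegative. On a cycle through the hub, start at the hub and take the first edge whose head is not a line observation. This edge goes from the hub to a point observation, or from a line observation to a point observation or the hub. It contributes $G\ge\theta^2$, so the cycle is nonnegative.

(2) Map a red point $a$ to $x=p=(a,0)$. Map a blue point $b$ to $x=(b,r)$ and $p=(b,-r)$. Then $p=Jx$ for $J=\mathrm{diag}(1,\dots,1,-1)$, so a cycle has weight
$$\tfrac12\sum_i(x_i-x_{\sigma(i)})^{\top}J(x_i-x_{\sigma(i)}).$$
Terms joining equal colors are nonnegative, and a red–blue term equals $\|a-b\|^2-r^2$. If no term is negative, the data are stable. A negative term gives a negative cycle of length two. ∎

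By part 1, an $O(T^{4/3-\delta})$ algorithm for $d=4$ would give the same bound for Hopcroft's problem on rational inputs.

Under the Strong Exponential Time Hypothesis, bichromatic closest pair needs $n^{2-o(1)}$ time in dimension $2^{O(\log^*n)}$ with $O(\log n)$-bit coordinates (Chen 2018). Part 2 and binary search on $r$ therefore rule out $T^{2-\delta}\mathrm{poly}(d)$ time for FCF on such inputs under that hypothesis.

We do not claim that our exponents are optimal for $d=3$ or $d\ge5$. By Theorem 2, any faster pair structure improves them directly.

## A Proof of Lemma 4

Let $\psi$ be the given potential, and define *lengths* $\ell=w_\psi+2\varepsilon\ge0$. By stability, every closed walk $C$ in $U$ satisfies
$$\ell(C)\ge2\varepsilon|C|.\tag{6}$$

For $X\subseteq U$, call $(X,\kappa)$ *admissible* if every path $P$ in $X$ with $\ell(P)\le\varepsilon|P|$ has at most $\kappa$ edges. The pair $(U,T)$ is admissible, and admissibility passes to subsets.

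We recursively compute an $\varepsilon$-feasible potential on $X$ for any admissible pair. If $|X|\le1$, return $\psi$. If $\kappa<1$, every edge in $X$ has $\ell>\varepsilon$, and we again return $\psi$. Otherwise put $\Delta=\kappa\varepsilon/(8h)$ and proceed as follows.

**Decomposition.** Apply Lemma 2 with both sets equal to $X$, and with $\rho$ the round-trip $\ell$-distance in $X$. By Lemma 1(3), this takes $O(|X|\log T)$ steps. Call $v$ *light* if $\lambda_v>2h\Delta$.

Start with $Y=X$. While $Y$ contains a light vertex $v$, consider its out-balls $K^+(r)$ and in-balls $K^-(r)$ for $\ell$-distance inside $Y$. Every $s\in K^+(h\Delta)\cap K^-(h\Delta)$ has $\rho(v,s)<\lambda_v$. So one of these two balls has at most $5|X|/6$ vertices. Since $(1+\eta)^h>T$, in that direction some $i\in\{0,\dots,h-1\}$ satisfies
$$|K((i+1)\Delta)|\le\min\{(1+\eta)|K(i\Delta)|,\ 5|X|/6\}.\tag{7}$$

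Run the two Dijkstra searches from $v$ alternately until one finds an index satisfying (7). Record $K((i+1)\Delta)$ as an out-piece or an in-piece, and delete only $K(i\Delta)$ from $Y$.

The unsettled side of each pair structure is loaded with $Y$ once, and is restored and updated after each search. A piece $Z$ thus costs $O(|Z|+h)$ steps. The final $Y$ is one more piece, the *core*. By (7), the sizes of all pieces sum to at most $(1+\eta)|X|$.

List the in-pieces in order of creation, then the core, then the out-pieces in reverse order of creation.

*Claim.* The vertices of any path in $X$ of length at most $\Delta$ split into consecutive blocks that lie in successively later pieces of this list.

We prove this for paths in the current $Y$ and the pieces created from it, by backward induction on the deletions. It is clear for the core. Suppose the next piece is $K^+((i+1)\Delta)$. If the path avoids $K^+(i\Delta)$, apply the induction hypothesis. Otherwise, the suffix from its first vertex in $K^+(i\Delta)$ lies in the piece. The preceding vertices lie in the new $Y$, whose pieces all come earlier in the list, and the induction hypothesis applies to them. In-pieces are symmetric.

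**Recursion.** Recurse on the core with parameter $\kappa/2$, and on every other piece with parameter $\kappa$.

To justify the first call, let $P$ be a path in the core from $u$ to $v$ with $\ell(P)\le\varepsilon|P|$. Neither endpoint is light. By Lemma 2(1), there is a walk in $X$ from $v$ to $u$ of length at most $\lambda_u+\lambda_v\le4h\Delta=\kappa\varepsilon/2$. Inequality (6) gives $2\varepsilon|P|\le\varepsilon|P|+\kappa\varepsilon/2$, so $|P|\le\kappa/2$.

**Combination.** Start with labels $a=\psi|_X$, stored in a pair structure. A *sweep* processes the pieces $Z$ in list order. For each $Z$ it does two things:

1. For every $v\in Z$, lower $a(v)$ to $\min_{u\in X}\{a(u)+w(u,v)+\varepsilon\}$ if that is smaller.
2. Replace $a|_Z$ by its $\varepsilon$-closure on $Z$, using the recursively computed potential.

A sweep costs $O(|X|)$ steps. Let $a^*$ be the $\varepsilon$-closure of $\psi$ on $X$. Both operations preserve $a\ge a^*$. We show that $8h+1$ sweeps give $a=a^*$, which is the required potential.

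Fix $v$, and let the path $P=(u_0,\dots,u_k=v)$ attain $a^*(v)$. Since $a^*(v)\le\psi(v)$, we have $\ell(P)\le\varepsilon|P|$. Admissibility then gives $\ell(P)\le\kappa\varepsilon=8h\Delta$.

Split the vertices of $P$ greedily into segments of length at most $\Delta$. Each segment except the last exceeds length $\Delta$ when the following edge is included. Hence there are at most $8h+1$ segments.

Call $u_j$ *finished* if $a(u_j)\le\psi(u_0)+w(u_0,\dots,u_j)+j\varepsilon$. Suppose a block lies in $Z$ and either starts at $u_0$ or follows a finished vertex. Then processing $Z$ finishes the whole block. By the claim, each sweep finishes at least one more segment until $v$ is finished. Thus $a(v)=a^*(v)$.

**Cost.** A call costs $O(h|X|)$ steps apart from recursion. Each recursive call either shrinks the set by a factor of at least $6/5$ or halves $\kappa$, so the depth is at most $L$. The sets at any level have total size at most $(1+\eta)^L|U|\le2|U|$. The total is $O(Lh|U|)=O(|U|\log^3T)$ steps. ∎

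## B Smallest Fits and Strict Fitting

**Corollary B.1.** *For permutation stable data, the following can be done within the bounds of Theorem 1.*

1. *Construct the pointwise smallest convex fit with $f(x_1)=0$.*
2. *Decide strict permutation stability. If it holds, construct a strongly convex $f$ that is differentiable at each $x_i$ with $\nabla f(x_i)=p_i$.*

*Proof.* Let $\varphi$ be the feasible potential found by Theorem 2.

(1) Use Lemma 1 to compute the distances $g(i)$ from vertex $1$, and substitute $g$ into (2). This gives a fit $f$ with $f(x_1)=0$, namely Rockafellar's antiderivative. If $\tilde f$ is another such fit, then $i\mapsto-\tilde f(x_i)$ is feasible and vanishes at $1$. Hence $\tilde f(x_i)\ge-g(i)$, and the subgradient inequalities give $\tilde f\ge f$.

(2) Strict stability means that the edges $(u,v)$ with $u\ne v$ and $w_\varphi(u,v)=0$ form an acyclic graph. Depth-first search on this graph takes $O(T)$ steps, with the unvisited vertices kept in a pair structure. Let $r(v)\in[T]$ be the position of $v$ in reverse finishing order. Inserting vertices in this order, compute
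$$\gamma=\min\{w_\varphi(u,v):r(u)>r(v)\}$$
in $O(T)$ steps. Reverse finishing order is topological exactly when the graph is acyclic. So strict stability is equivalent to $\gamma>0$.

In that case, $\varphi'=\varphi-\gamma r/T$ satisfies $w_{\varphi'}(u,v)\ge\gamma/T$ for all $u\ne v$. Put $\mu=\gamma/\big(T(1+4\max_i\|x_i\|^2)\big)$ and
$$f(x)=\max_{i\in[T]}\,\{p_i\cdot(x-x_i)-\varphi'(i)+\mu\|x-x_i\|^2\}.$$
This function is strongly convex. Since $\mu\|x_j-x_i\|^2<\gamma/T$, the $j$th term is the unique maximum at $x_j$, and therefore in a neighborhood of $x_j$. Hence $\nabla f(x_j)=p_j$. ∎
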